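# Optimal Noise Amplification of Sparse FFTs for Functions with Short Frequency Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a $2\pi$-periodic function of bandwidth $N$ whose Fourier coefficients have modulus at most $\varepsilon$ outside an unknown interval of length $B$. We determine, up to absolute constants, how accurately a deterministic method can recover all coefficients from $m$ samples at points fixed in advance. If $N/B\ge C_0$ and $C_0B\log(N/B)\le m<N$ for an absolute constant $C_0$, the smallest error that can be guaranteed simultaneously for all $\varepsilon\ge0$ is of order

$$\varepsilon\cdot\frac Nm\cdot\frac{\log (N/B)}{\sqrt{\log (N/B)}+\log (m/B)}.$$

The lower bound covers arbitrary real sampling points and arbitrary reconstruction maps. It is attained by a sparse FFT that needs $\mathcal O(m\log m+\log^2(N/B))$ arithmetical operations after a precomputation.

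**Keywords.** deterministic sparse FFT, short support, Chinese Remainder Theorem, instance optimality, metric entropy

**AMS Subject Classification.** 65T50, 41A46, 46B07, 94A12

## 1 Introduction

A frequency of a periodic function is called energetic if its Fourier coefficient exceeds a threshold $\varepsilon$ in modulus. Building on work of Iwen [12], Bittens [2] gave a deterministic sparse FFT for functions of bandwidth $N$ whose energetic frequencies lie in an unknown interval of length $B$. With $L=\log(N/B)$, it uses $\mathcal O(BL^2/\log L)$ samples on equispaced grids. These points are fixed in advance, in contrast to those of Plonka and Wannenwetsch [19]. The recovery theorem in [2] assumes that all coefficients outside the interval vanish. We ask what can be achieved if they are only known to lie below the threshold.

We say that a method has *amplification factor* $\Lambda$ if it always recovers every coefficient up to an error $\Lambda\varepsilon$. This is an $\ell^\infty$ version of the instance optimality of Cohen, Dahmen and DeVore [7]. Since the small coefficients can conspire, $\Lambda$ is necessarily large: a DFT of length $m$ adds up about $N/m$ of them in each entry. The question is how much more is lost because the position of the interval is unknown.

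Earlier deterministic guarantees measure the small coefficients in $\ell^1$. The block sparse algorithm of Bittens, Zhang and Iwen [3] gives $\Lambda=\mathcal O(N)$ in this way. The $\ell^\infty/\ell^1$ guarantee of Li and Nakos [14] corresponds to $\Lambda=\mathcal O(N\sqrt{(\log N)/m})$ once $m$ is at least of order $B^2\log N$. Lower bounds for that guarantee are given in [17]. Cevher, Kapralov, Scarlett and Zandieh [5] showed that non-adaptive $\ell^2/\ell^2$ recovery of one block needs $\Omega(BL)$ samples. None of these results determines the best $\Lambda$. Randomized methods such as [6], which may fail on some inputs, lie outside our setting.

We prove that for large $N/B$ and $C_0BL\le m<N$, the best factor of a deterministic method with $m$ fixed samples is of order

$$\frac Nm\cdot\min\left\{\sqrt L,\ \frac{L}{\log(m/B)}\right\}.$$

For $\log(m/B)\ge\sqrt L$ it is attained on complete grids of the type used in [2], with larger primes. Below this point we attain it by keeping only a few cosets of a common subgrid in each grid.

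This shows how far the method of [2] can be improved. Its factor is at least of order $N/B$, whereas the optimum for the same order of samples is $(N/B)L^{-3/2}\log L$. Complete grids of the sizes used in [2] allow the factor $\mathcal O(N/(BL))$ with a different decoder. For this accuracy, $\Theta(BL^{3/2})$ samples turn out to be necessary and sufficient.

Most of the work lies in the lower bound. It rests on an estimate for the metric entropy of point evaluations on an arbitrary finite-dimensional subspace of $L^1$ (Theorem 4.5). The closest results that we know, in [4, 8], cover the unit ball of the subspace instead. They depend on the size of the domain or on an additional Nikolskii inequality, whereas our argument needs an estimate that depends on neither. The proof adapts Lewis's change of density [13], the entropy arguments of [11, 20], the usual greedy decomposition of a graph into expanding pieces, and Talagrand's Gaussian shift proof of the dual Sudakov inequality (see [4]).

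Section 2 fixes the model and collects the tools. The algorithm is analyzed in §3 and the lower bound is proved in §4. Open questions are listed in §5.

## 2 Notation and Technical Background

### 2.1 The Recovery Problem

Let $I=\{-\lceil N/2\rceil+1,\dots,\lfloor N/2\rfloor\}$ and $f(x)=\sum_{\omega\in I}c_\omega e^{i\omega x}$. A *block* is a set of $B$ consecutive elements of $I$. We put

$$\varepsilon_B(\mathbf c)=\min_{S\text{ block}}\ \max_{\omega\in I\setminus S}|c_\omega|.$$

**Definition 2.1 (Amplification factor).** A *method with $m$ samples* consists of a set $X\subset\mathbb R$ with $|X|\le m$ and a map $(f(x))_{x\in X}\mapsto\tilde{\mathbf c}\in\mathbb C^I$. It has *factor* $\Lambda$ if

$$\|\mathbf c-\tilde{\mathbf c}\|_\infty\le\Lambda\,\varepsilon_B(\mathbf c)\qquad\forall\,\mathbf c\in\mathbb C^I.$$

The infimum of all such $\Lambda$ over all methods is denoted by $\Lambda^*(m,B,N)$.

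Logarithms are natural, and $C$ denotes absolute constants that may change from line to line. We write

$$R=N/B,\qquad L=\log R,\qquad T=m/B,$$

and assume throughout that, for a sufficiently large absolute constant $C_0$,

$$R\ge C_0,\qquad C_0BL\le m<N.\tag{1}$$

### 2.2 Three Classical Results

**Theorem 2.2 (Large sieve [16]).** *Let $g(y)=\sum_\theta g_\theta e^{2\pi i\theta y}$, where $\theta$ runs through $n$ consecutive integers. If the points $y_j$ are $\delta$-separated modulo 1, then $\sum_j|g(y_j)|^2\le(n+\delta^{-1})\sum_\theta|g_\theta|^2$.*

**Theorem 2.3 (Lewis [13]; see [4, Lemma 7.1]).** *An $n$-dimensional real subspace of $L^1$ over a probability space has a basis $\varphi_1,\dots,\varphi_n$ such that $F=(\sum_i\varphi_i^2)^{1/2}$ satisfies $\mathbb EF=1$ and $\mathbb E[\varphi_i\varphi_j/F]=\delta_{ij}/n$, where $0/0=0$.*

**Theorem 2.4 (Horn [10]).** *The decreasingly ordered singular values of linear maps between finite-dimensional Hilbert spaces satisfy $\prod_{l\le n}\sigma_l(GG')\le\prod_{l\le n}\sigma_l(G)\sigma_l(G')$ for every $n$.*

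## 3 Recovery from Complete and Thinned Grids

### 3.1 Sampling Sets and Algorithm

As in [2], we separate the block modulo an integer $s$ and reconstruct one of its frequencies from its residues modulo several primes. We combine this with shifted grids, as in [18], with sets having small Fourier coefficients, as in [1], and with Chinese remaindering with errors [9, 15].

Let $s\ge2B$ be an integer and $Q\ge2$. Let $t_1,\dots,t_k\in[Q,2Q]$ be distinct primes, where $Q^{k/2}\ge R$. Choose sets $Y_l\subset\{0,\dots,t_l-1\}$ with

$$\Big|\frac1{|Y_l|}\sum_{y\in Y_l}e^{2\pi iry/t_l}\Big|\le\frac12\qquad\forall\,r\not\equiv0\bmod t_l.\tag{2}$$

We sample $f$ at the points $\frac{2\pi}s(j+y/t_l)$ for $0\le j<s$, $y\in Y_l$ and $1\le l\le k$. For $0\le a<s$ put

$$f_a(y):=\sum_{\theta:\,a+s\theta\in I}c_{a+s\theta}\,e^{2\pi i\theta y}=\frac1s\sum_{j=0}^{s-1}f\Big(\frac{2\pi(j+y)}s\Big)e^{-2\pi ia(j+y)/s}.$$

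One DFT of length $s$ thus gives $f_a(y/t_l)$ for all $a$. We use two choices of parameters. In both, the primes exist by (1) and the prime number theorem, and at most $m$ samples are taken.

*Complete grids, for $\log T\ge\sqrt L$.* Take $s=2B$, $k=2\lceil2L/\log T\rceil$, $Q=T/(4k)$ and $Y_l=\{0,\dots,t_l-1\}$. Here $k\le6\log T$, so $Q\ge\sqrt T$ and $Q^{k/2}\ge R$.

*Thinned grids, for $\log T<\sqrt L$.* Take $Q=10L$, $k=2\lceil L/\log Q\rceil$, $h=\lceil50\log Q\rceil$ and $s=\lfloor m/(kh)\rfloor$. Since $kh$ is of order $L$, (1) gives $s\ge2B$. Each $Y_l$ consists of $h$ distinct nonzero residues.

Such sets $Y_l$ exist. For $h$ independent uniform residues, Hoeffding's inequality shows that (2) fails with probability at most $8Qe^{-h/18}$, and a zero or a repetition occurs with probability at most $h^2/Q$. The method of conditional expectations finds the sets deterministically in $L^{\mathcal O(1)}$ operations.

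For a 1-periodic function $g$ define

$$[g]_{l,r}=\frac1{|Y_l|}\sum_{y\in Y_l}g(y/t_l)\,e^{-2\pi iry/t_l}.$$

Let $\|g\|_l=\max_r|[g]_{l,r}|$ for complete grids, and $\|g\|_l=h^{-1}\sum_{y\in Y_l}|g(y/t_l)|$ for thinned grids. Put $\|g\|=k^{-1}\sum_l\|g\|_l$. In both cases $|[g]_{l,r}|\le\|g\|_l$, and every function $e^{2\pi i\theta y}$ with $\theta\in\mathbb Z$ has seminorm 1.

**Algorithm 1**

**Input:** the samples described above. **Output:** $\tilde{\mathbf c}$, with fewer than $2B$ nonzero entries.

1. Compute all values $f_a(y/t_l)$ and find an $a^*$ that maximizes $\|f_a\|$.
2. For each $l$, find a residue $r_l$ that maximizes $|[f_{a^*}]_{l,r}|$.
3. Find an integer $\theta^*$ with $|\theta^*|\le R$ and $\theta^*\equiv r_l\bmod t_l$ for all but at most $k/10$ indices $l$. If there is none, return $\mathbf 0$.
4. For each $\omega=a+s\theta\in I$ with $|\omega-a^*-s\theta^*|<B$, set $\tilde c_\omega=k^{-1}\sum_l[f_a]_{l,\theta}$. All other entries are zero.

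### 3.2 Error and Runtime Bounds

**Lemma 3.1.** *Let $g$ have at most $\lceil N/s\rceil$ consecutive frequencies, with coefficients of modulus at most 1. Then $\|g\|\le\Lambda_0$, where*

$$\Lambda_0=\Big\lceil\frac N{sQ}\Big\rceil\ \text{ for complete grids},\qquad\Lambda_0=\Big\lceil\frac Ns\Big\rceil\sqrt{\frac2{kh}}\ \text{ for thinned grids}.$$

*Proof.* For complete grids, $[g]_{l,r}$ is the sum of the coefficients in one residue class modulo $t_l$. For thinned grids, the $kh$ points $y/t_l$ are $(2Q)^{-2}$-separated, and $N/s\ge R/T\ge e^{L-\sqrt L}\ge4Q^2$. By Theorem 2.2 the squares $|g(y/t_l)|^2$ sum to at most $2\lceil N/s\rceil^2$. The Cauchy–Schwarz inequality finishes the proof. □

**Theorem 3.2.** *Assume (1). Algorithm 1 uses at most $m$ samples and has factor*

$$85\Lambda_0\le C\,\frac Nm\cdot\frac L{\sqrt L+\log T}.$$

*Given the primes and the sets $Y_l$, it needs $\mathcal O(m\log m+L^2)$ arithmetical operations.*

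*Proof.* Inserting the parameters gives the bound on $\Lambda_0$ and shows that $\Lambda_0\ge1$. Let $S$ be a block attaining $\varepsilon_B(\mathbf c)$, and put $\eta=\Lambda_0\varepsilon_B(\mathbf c)$. Each residue class modulo $s$ meets $S$ at most once. Hence

$$f_a(y)=b_ae^{2\pi i\theta_ay}+g_a(y),\qquad\|g_a\|\le\eta,$$

where $b_a$ is the coefficient from $S$, or zero if there is none.

If $\max_a|b_a|\le42\eta$, all entries of $\mathbf c$ are bounded by $42\eta$ and all entries of $\tilde{\mathbf c}$ by $43\eta$. The claim follows.

Otherwise $|b_{a^*}|>40\eta$. For all but at most $k/10$ indices $l$ we have $\|g_{a^*}\|_l\le10\eta<|b_{a^*}|/4$, and for these (2) forces $r_l\equiv\theta_{a^*}$. Thus $\theta_{a^*}$ solves Step 3. Two solutions agree modulo a product of primes of size at least $Q^{4k/5}>2R$, so the solution is unique. The window in Step 4 therefore contains $S$. As its length is less than $s$, every coefficient is recovered up to $2\eta$.

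Steps 1, 2 and 4 take $\mathcal O(m\log m+L^2)$ operations. For Step 3, let $\Pi=\prod_lt_l$, and let $0\le z<\Pi$ satisfy $z\equiv r_l\bmod t_l$ for all $l$. If $\theta^*$ is a solution and $E$ is the product of its exceptional primes, then $(z-\theta^*)/\Pi$ is a fraction with denominator $E\le Q^{k/5}$. Its distance from $z/\Pi$ is at most $Q^{-k/2}<1/(2E^2)$. By Legendre's criterion it is a continued fraction convergent of $z/\Pi$. Since $\log\Pi=\mathcal O(L)$, all convergents can be tested in $\mathcal O(L^2)$ operations. □

## 4 Lower Bounds for Arbitrary Sampling Sets

We will find two functions with disjoint short supports whose samples agree after a small change of all coefficients. By duality, this amounts to finding two points that a certain space of functions can hardly distinguish.

### 4.1 Entropy of Point Evaluations

Let $\Omega$ be a finite set with uniform probability measure $\mu$, and let $V\ne\{0\}$ be a space of real functions on $\Omega$. Let $\mathbf a(\theta)\in V^*$ denote evaluation at $\theta$. Let

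$$Z=\{v\in V^*:\ |v(P)|\le\mathbb E|P|\ \ \forall P\in V\},$$

and let $\|\cdot\|_Z$ be the norm with unit ball $Z$. For a finitely supported measure $\nu$ on a vector space, put $Z_\nu=\{\int h(u)\,u\,d\nu(u):|h|\le1\}$.

**Definition 4.1 (Regular measure).** Let $1\le K\le\sqrt d$. A finitely supported measure $\nu$ on a Euclidean space is *$(d,K)$-regular* if, for all vectors $y$,

- (R1) $\int\langle u,y\rangle^2\,d\nu(u)=|y|^2$;
- (R2) $\nu$ has total mass at most $d$ and is supported in $\mathcal B:=\{u:|u|^2\le d\}$;
- (R3) $\nu\{u:|\langle u,y\rangle|>3|y|\sqrt{d/K}\}\le d^{-7}$.

Regularity persists when $K$ is decreased. For $v\in\mathcal B$, (R1) gives $v=\int\langle v,u\rangle u\,d\nu$. Together with (R2) and (R3) we obtain

$$\mathcal B\subset dZ_\nu,\qquad\nu\{u:|\langle u,v\rangle|>3d/\sqrt K\}\le d^{-7}.\tag{3}$$

From now on $K_0$ is a sufficiently large absolute constant. The entropy of a partition $\mathcal P$ of $\Omega$ is $H(\mathcal P)=-\sum_{D\in\mathcal P}\mu(D)\log\mu(D)$. Our first step shows that a partition of small entropy reduces the problem to a regular measure.

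**Lemma 4.2.** *Let $n=\dim V$. Then $\mathbb E\|\mathbf a\|_Z\le n$. Moreover, let $0<\delta<1$, $d\ge16n/\delta^2$ and $K_0\le K\le\sqrt d$. Then there are a Euclidean norm on $V^*$, a $(d,K)$-regular measure $\nu$ with $Z_\nu\subset4Z$, and a partition $\mathcal P$ with $H(\mathcal P)\le4K\log d$, such that $\mathbf a-\mathbb E[\mathbf a|\mathcal P]\in\mathcal B$ outside a set of measure at most $2\delta$.*

*Proof.* By Theorem 2.3 there are coordinates on $V^*$ in which $\mathbb E|\mathbf a|=\sqrt n$ and $\mathbb E[\mathbf a\mathbf a^T/|\mathbf a|]=\mathrm{Id}/\sqrt n$. Let $\nu_0$ be the law of $\sqrt n\,\mathbf a/|\mathbf a|$ under the probability measure $|\mathbf a|\mu/\sqrt n$. Its second moment matrix is $\mathrm{Id}$, and $Z_{\nu_0}\subset Z$. It follows that $\|v\|_Z\le\sqrt n\,|v|$ for all $v$, which proves the first claim.

Let $J$ be minimal with $2^J\ge K\log d$. For $0\le j\le J$ we construct measures $\nu_j$, partitions $\mathcal P_j$ and decreasing sets $\Omega_j$. Write $\Gamma_j=\int uu^Td\nu_j$ and $|u|_j^2=u^T\Gamma_j^{-1}u$. Let $\mathcal P_j'$ be the common refinement of $\mathcal P_j$ and $\{\Omega_j,\Omega\setminus\Omega_j\}$. We maintain the following properties.

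- (a) $Z_{\nu_j}\subset4Z$, and $\nu_j$ has mass at most $2^{j+1}-1$.
- (b) $|u|_j^2\le2^{J-j}d$ on the support of $\nu_j$.
- (c) $\nu_j\{u:(y^Tu)^2>\lambda^22^{-j}d\,y^T\Gamma_jy\}\le(2^{j+1}-1)\,2e^{1-\lambda^2}$ for all $y$ and all $\lambda\ge0$.
- (d) $\mathbb E\big[|\mathbf a-\mathbb E[\mathbf a|\mathcal P_j']|_j^2\,1_{\Omega_j}\big]\le n/\delta$.

They hold for $j=0$ with the trivial partition and $\Omega_0=\{|\mathbf a|\le\sqrt n/\delta\}$. The complement of $\Omega_0$ has measure at most $\delta$.

For $j\ge1$ put $\beta=2^{j+3}/d$. Among all refinements of $\mathcal P_{j-1}'$, let $\mathcal P_j$ minimize

$$H(\mathcal P)+\beta\,\mathbb E\big[|\mathbf a-\mathbb E[\mathbf a|\mathcal P]|_{j-1}^2\,1_{\Omega_{j-1}}\big].$$

Comparison with $\mathcal P_{j-1}'$ gives $H(\mathcal P_j)-H(\mathcal P_{j-1})\le\log2+\beta n/\delta\le2^j$.

Put $\mathbf b=\mathbf a-\mathbb E[\mathbf a|\mathcal P_j]$. Consider splitting off a subset $A$ of relative measure $\alpha>0$ from a cell contained in $\Omega_{j-1}$. The entropy grows by at most $\mu(A)\log(e/\alpha)$, and the second term drops by at least $\beta\mu(A)|\mathbb E[\mathbf b|A]|_{j-1}^2$. By minimality,

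$$\beta\,|\mathbb E[\mathbf b|A]|_{j-1}^2\le\log(e/\alpha).$$

Apply this in each cell to the upper and lower tails of $y^T\mathbf b$. With the Cauchy–Schwarz inequality we obtain

$$\mu\{\theta\in\Omega_{j-1}:(y^T\mathbf b)^2>\lambda^2\,y^T\Gamma_{j-1}y/\beta\}\le2e^{1-\lambda^2}.\tag{4}$$

Let $\Omega_j=\{\theta\in\Omega_{j-1}:8|\mathbf b|_{j-1}^2\le2^{J-j}d\}$. By (d) and Markov's inequality, $\mu(\Omega_{j-1}\setminus\Omega_j)\le2^{j-J-1}\delta$. Define $\nu_j$ as twice the image of $\nu_{j-1}$ under $u\mapsto u/4$, plus the image of $\mu|_{\Omega_j}$ under $\mathbf b$. Then

$$\Gamma_j=\tfrac18\Gamma_{j-1}+\mathbb E[\mathbf b\mathbf b^T1_{\Omega_j}].$$

The inequality $\Gamma_j\succeq\Gamma_{j-1}/8$ gives (b) and, together with (4), gives (c). Taking a trace shows that $\mathbb E[|\mathbf b|_j^21_{\Omega_j}]\le n$, which implies (d). Finally, $\mathbb E[h\mathbf b]=\mathbb E[(h-\mathbb E[h|\mathcal P_j])\mathbf a]\in2Z$ whenever $|h|\le1$. Hence $Z_{\nu_j}\subset\frac12Z_{\nu_{j-1}}+2Z$, and (a) holds.

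Take $\nu=\nu_J$, $\mathcal P=\mathcal P_J$ and the norm $|\cdot|_J$. Both the mass and the entropy are at most $2^{J+1}\le4K\log d\le d$. Property (c) with $\lambda=3\sqrt{\log d}$ gives (R3). The residual lies in $\mathcal B$ on $\Omega_J$, and $\mu(\Omega_J)\ge1-2\delta$. □

In the next two lemmas, $\nu$ is $(d,K)$-regular, $K\ge K_0$ and $M=d/K$. Our aim is to cover $\mathcal B$ by few translates of $CMZ_\nu$. In the formula $v=\int\langle v,u\rangle u\,d\nu$, the obstacle is the set

$$S_v=\{u\in\operatorname{supp}\nu:|\langle v,u\rangle|>M\}.$$

We first show that its relevant part can be guessed.

**Lemma 4.3.** *There is a random set $U\subset\operatorname{supp}\nu$ with $\nu(U)\le K^9/d$ such that, for every $v\in\mathcal B$,*

$$\Big|\int_{S_v\setminus U}\langle v,u\rangle u\,d\nu\Big|\le\frac{\sqrt d}{20}\tag{5}$$

*holds with probability at least $\exp(-C(K^2+K\log d))$.*

*Proof.* Call two points $u,u'$ of the support adjacent if $|\langle u,u'\rangle|\ge d/K^3$. By (R1), the set $\mathcal N(u)$ of points adjacent to $u$ has measure at most $K^6/d$. Put $\kappa=10^{-4}$, $\gamma=K^{-3/4}$ and $\ell=\lfloor1/\gamma\rfloor$.

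A random *cluster* is generated as follows. Draw $u_0$ from the normalized measure $\nu$ and let $W_0=\mathcal N(u_0)$. For $1\le i\le\ell$, draw $u_i$ from $\nu$ conditioned on $W_{i-1}$ and let $W_i=W_{i-1}\cup\mathcal N(u_i)$. The cluster is $W_\ell$, or the empty set if $W_0$ is empty. Its measure is at most $K^7/d$. Generate $\lceil K/\kappa\rceil$ independent clusters, and let $U$ be the union of the first $j$ of them, with $j$ uniform in $\{0,\dots,\lceil K/\kappa\rceil\}$. Then $\nu(U)\le K^9/d$.

Fix $v$, and let $\tilde\nu$ be the measure $|\langle v,u\rangle|\,d\nu(u)$ on $S_v$. Then $\tilde\nu(S_v)\le K$ and $\tilde\nu\le d\cdot\nu$. Write $w(A)=\int_A\langle v,u\rangle u\,d\nu$.

*Claim. If $A\subset S_v$ and $|w(A)|>\sqrt d/20$, then with probability at least $d^{-3}e^{-K}$ a cluster covers a part of $A$ of $\tilde\nu$-measure at least $\kappa$.*

Let $\mathcal E(A',A'')$ be the $\tilde\nu\times\tilde\nu$-measure of the adjacent pairs in $A'\times A''$. As long as possible, remove from $A$ nonempty sets $A_1,A_2,\dots$ with

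$$\tilde\nu(A_i)<\kappa,\qquad\mathcal E\big(A_i,\ A\setminus(A_1\cup\dots\cup A_i)\big)\le\gamma\tilde\nu(A_i).$$

Let $A^*$ be the remainder. Suppose that it is empty, so that $w(A)=\sum_iw(A_i)$.

By (R2) and (R3),

$$|w(A_i)|\le\min\big\{\sqrt d\,\tilde\nu(A_i),\ 3\sqrt M\,\tilde\nu(A_i)+d^{-5}\big\}.$$

Use the first bound if $\tilde\nu(A_i)\le1/d$, and the second otherwise. This gives $\sum_i|w(A_i)|^2\le K+16\kappa d$.

The mixed terms of $|w(A)|^2$ are bounded by the $\tilde\nu\times\tilde\nu$-integral of $|\langle u,u'\rangle|$ over pairs from different sets $A_i$. Non-adjacent pairs contribute at most $d/K$. By (3), pairs with $|\langle u,u'\rangle|>3d/\sqrt K$ contribute at most 1. The remaining pairs have measure at most $2\gamma K$ and contribute at most $6dK^{-1/4}$. Altogether $|w(A)|^2\le(16\kappa+CK^{-1/4})d<d/400$, a contradiction.

Thus $A^*\ne\emptyset$, and every nonempty $A'\subset A^*$ with $\tilde\nu(A')<\kappa$ satisfies

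$$\mathcal E(A',A^*\setminus A')>\gamma\tilde\nu(A').\tag{6}$$

In particular $\tilde\nu(A^*)\ge\kappa$, so $u_0\in A^*$ with probability at least $\kappa/d^2$. In that event $\tilde\nu(W_0\cap A^*)\ge\gamma$. If $\tilde\nu(\{u_0\})<\kappa$, this follows from (6). Otherwise it follows from $u_0\in W_0$, which holds because $|u_0|^2\ge M^2/d=d/K^2$.

Now suppose that $A'=W_{i-1}\cap A^*$ has $\gamma\le\tilde\nu(A')<\kappa$. By (6), the points $u\in A'$ with $\tilde\nu(\mathcal N(u)\cap(A^*\setminus A'))\ge\gamma/2$ have $\tilde\nu$-measure at least $\gamma^2/(2K)$. Hence $u_i$ is such a point with probability at least $\gamma^2/(2K^8)\ge K^{-10}$. At most $\ell$ such steps bring the covered measure to $\kappa$. As $\kappa d^{-2}K^{-10\ell}\ge d^{-3}e^{-K}$, the claim is proved.

Apply the claim successively to the part of $S_v$ that is not yet covered, stopping as soon as (5) holds. At most $\lceil K/\kappa\rceil$ successful steps are needed. The index $j$ equals the stopping time with probability $1/(\lceil K/\kappa\rceil+1)$. Multiplying these probabilities proves the lemma. □

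On $U$ we use a smooth substitute for truncation. Let $\phi(x)=c\int_0^x\sin^{14}t\,dt$, where $c$ is chosen so that $\phi'$ has mean 1. Then $\phi(x)=x+\sum_{|l|\le14}\alpha_le^{ilx}$ for some coefficients $\alpha_l$. Put

$$\Phi_U(v)=M\int_U\phi\big(\langle v,u\rangle/M\big)\,u\,d\nu(u).$$

**Lemma 4.4.** *Let $\nu(U)\le K^9/d$. A subset of $\mathcal B$ whose images under $\Phi_U$ are pairwise more than $\sqrt d/10$ apart has at most $\exp(CK^2)$ elements.*

*Proof.* Let $\xi$ be a standard Gaussian vector and $\sigma^2=d/(C_1K^2)$, with $C_1\ge1$ to be chosen. We estimate $\Phi_U(v)$ from $g=v+\sigma\xi$. The Gaussian variables $\langle g,u\rangle/M$ have means $x_u=\langle v,u\rangle/M$ and covariances $\varrho(u,u')=\langle u,u'\rangle/(C_1d)\in[-1,1]$. Define

$$\phi_u(x)=x+\sum_l\alpha_le^{ilx+l^2\varrho(u,u)/2},\qquad\Psi(g)=M\int_U\phi_u\big(\langle g,u\rangle/M\big)\,u\,d\nu.$$

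The map $\Psi$ does not depend on $v$, and $\mathbb E\Psi(g)=\Phi_U(v)$. The covariance of the scalar integrands at $u$ and $u'$ is

$$\sum_{k\ge1}\frac{\varrho(u,u')^k}{k!}\,\phi^{(k)}(x_u)\,\phi^{(k)}(x_{u'}).$$

This is checked on each pair of summands of $\phi$. For two exponentials both sides equal $e^{ilx_u+il'x_{u'}}(e^{-ll'\varrho}-1)$, and for the linear summand it is Gaussian integration by parts.

We have $|\phi^{(k)}(x)|\le C|x|$ for $1\le k\le14$, and $|\phi^{(k)}|\le C14^k$ for all $k\ge1$. The covariance is therefore at most $C|\varrho|(x_u^2+x_{u'}^2+|\varrho|^{14})$ in modulus. Using (R1), (R2) and (3), we obtain

$$\begin{aligned}\mathbb E|\Psi(g)-\Phi_U(v)|^2&\le C\sigma^2\int_U\int_U\langle u,u'\rangle^2\big(x_u^2+|\varrho(u,u')|^{14}\big)\,d\nu\,d\nu\\&\le C\sigma^2\Big(\frac{d^2}{M^2}+\nu(U)\big(dK^{-7}+d^{-5}\big)\Big)\le C\sigma^2K^2.\end{aligned}$$

Choose $C_1$ so that this is at most $d/800$. The set $A_v=\{g:|\Psi(g)-\Phi_U(v)|\le\sqrt d/20\}$ then satisfies $\mathbb P(v+\sigma\xi\in A_v)\ge1/2$. The Cauchy–Schwarz inequality, applied to the ratio of the two Gaussian densities, gives

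$$\mathbb P(\sigma\xi\in A_v)\ge\tfrac14e^{-|v|^2/\sigma^2}\ge\tfrac14e^{-C_1K^2}.$$

For the given family the sets $A_v$ are disjoint, which proves the lemma. □

**Theorem 4.5.** *Let $V$ be a space of real functions on a finite set $\Omega$ with $\dim V\le n$, where $n\ge1$. Let $0<\delta<1$ and $0<\tau\le n$. All but at most $\delta|\Omega|$ points of $\Omega$ can be divided into at most $e^\tau$ classes such that any two points $\theta,\theta'$ of one class satisfy*

$$|P(\theta)-P(\theta')|\le\frac C{\delta^4}\cdot\frac{n(\sqrt\tau+\log2n)}\tau\;\mathbb E|P|\qquad\forall P\in V.$$

*Proof.* First let $\nu$ be $(d,K)$-regular with $K\ge K_0$, and suppose that $U$ and $v$ satisfy (5). Split $v=\int\langle v,u\rangle u\,d\nu$ into the integrals over $U$, over $S_v\setminus U$ and over the rest. As $\phi(x)-x$ is bounded, there is an absolute constant $C_2$ with

$$v\in\Phi_U(v)+C_2MZ_\nu+\tfrac1{20}\mathcal B.$$

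Let $\mathcal F\subset\mathcal B$ be a finite set in which no difference of distinct elements lies in $2C_2MZ_\nu+\frac14\mathcal B$. By Lemma 4.3, some $U$ satisfies (5) for a fraction $\exp(-C(K^2+K\log d))$ of $\mathcal F$. Lemma 4.4 applies to this part of $\mathcal F$, so $\log|\mathcal F|\le C(K^2+K\log d)$. A maximal $\mathcal F$ yields

$$\mathcal B\subset\mathcal F+2C_2\frac dKZ_\nu+\tfrac14\mathcal B.$$

Apply this inclusion repeatedly to its last summand, with $K/2,K/4,\dots$ in place of $K$. When the parameter drops below $K_0$, use $\mathcal B\subset dZ_\nu$. The multiples of $Z_\nu$ and the logarithms of the cardinalities are both bounded by geometric series. Hence

$$\mathcal B\text{ is covered by }\exp\big(C(K^2+K\log d)\big)\text{ translates of }C\frac dKZ_\nu.\tag{7}$$

Now let $V\ne\{0\}$, $d=144n/\delta^2$ and $K=c_1\delta\tau/(\sqrt\tau+\log d)$, where $c_1$ is a small absolute constant. Then $K\le\sqrt d$ and $K^2+K\log d\le c_1\delta\tau$. It suffices to find classes on which $\mathbf a$ has $\|\cdot\|_Z$-diameter at most $Cd/K$. If $K<K_0$, the single class $\{\|\mathbf a\|_Z\le n/\delta\}$ will do.

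Otherwise apply Lemma 4.2 with $\delta/3$. By Markov's inequality, at most $\exp(3H(\mathcal P)/\delta)$ cells cover all of $\Omega$ except for measure $\delta/3$. Discard the other cells and the exceptional set of the lemma. Subdivide each remaining cell according to a translate in (7) that contains $\mathbf a-\mathbb E[\mathbf a|\mathcal P]$. For small $c_1$ this gives at most $e^\tau$ classes. They have the required diameter because $Z_\nu\subset4Z$. □

### 4.2 Passage to Short Frequency Support

For a sampling set $X$, let $V_X$ be the complex span of the sequences $(e^{i\omega x})_{\omega\in\mathbb Z}$ with $x\in X$. A pulse with $B$ consecutive frequencies is concentrated on an arc that typically contains about $T=m/B$ sampling points. The next lemma turns this into a reduction of dimension. No separation of the sampling points is assumed.

**Lemma 4.6.** *Assume (1) and $|X|\le m$. After a suitable translation of $X$ there exist*

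- *a sequence $\psi\ge0$ with sum 1, supported in $\{0,\dots,B-1\}$,*
- *an interval $\Omega\subset I$ with $|\Omega|\ge N/2$, at distance at least $B$ from $\mathbb Z\setminus I$,*
- *finitely many spaces $V_0,V_1,\dots$ of functions on $\Omega$ with $\dim V_j\le C4^jT$,*

*with the following property. For each $P\in V_X$ with $\sum_I|P|\le N$ there are $F_j\in V_j$ such that*

$$\frac1{|\Omega|}\sum_\Omega|F_j|\le C2^{-8j},\qquad\max_\Omega\Big|P*\psi-\sum_jF_j\Big|\le C.$$

*Proof.* Let $p$ be the uniform probability vector on $\{0,\dots,\lceil B/12\rceil-1\}$, and let $\psi=p^{*12}$. Write $\hat p(x)=\sum_\omega p(\omega)e^{i\omega x}$. For $|x|\le\pi$ we have $|\hat p(x)|\le\min\{1,C/(B|x|)\}$ and $|\hat p'(x)|\le B$. Also $\|p\|_2^2\le12/B$.

*Decomposition of the pulse.* Fix a smooth function $0\le\zeta\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. On $[-\pi,\pi]$ put $\zeta_j(x)=\zeta(2^{-j}Bx)$ if $1\le2^j\le B$, and $\zeta_j=1$ if $2^j>B$. Set $\zeta_{-1}=0$.

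Let $D=\lceil B\sqrt R\rceil$, and let $\chi_j$ be the sequence of Fourier coefficients of $\zeta_j$, truncated to $[-D,D]$. Since the Fourier transform of $\zeta$ decays rapidly, the omitted coefficients have $\ell^1$ norm at most $C2^{-8j}R^{-4}$. Moreover $\|\chi_j\|_2^2\le C2^j/B$.

The sequences $\psi_j=p^{*10}*(\chi_j-\chi_{j-1})$, $j\ge0$, are supported in $[-2D,2D]$. They vanish for $2^{j-1}>B$, and they sum to $p^{*10}$. With $k=\lceil\log_2R\rceil$ we claim that

$$\|\psi_j\|_1\le C2^{-8j},\qquad\big\|\hat\psi_j\,(1-\hat\chi_{j+1}^{\,k})\big\|_\infty\le C2^{-8j}/R.\tag{8}$$

Indeed, $h=\hat p^{10}(\zeta_j-\zeta_{j-1})$ is supported on a set of measure at most $C2^j/B$ and satisfies $|h|+|h'|/B\le C2^{-9j}$. By Cauchy–Schwarz and Parseval, its Fourier coefficients have $\ell^1$ norm at most

$$C\sqrt B\,\big(\|h\|_2+\|h'\|_2/B\big)\le C2^{-8j}.$$

Also $h\,(1-\zeta_{j+1}^k)=0$. Truncation changes either expression by at most $Ck2^{-8j}R^{-4}$, which proves (8).

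*Singular values.* Let $I_i$ be $I$ with $iD$ points removed at each end, and let $\Omega=I_{k+4}$. For large $R$ we have $|\Omega|\ge N/2$. The space $V_X$ is invariant under finite convolutions. Hence convolution with $\chi_{j+1}$ defines maps

$$G_{j,i}:V_X|_{I_i}\to V_X|_{I_{i+1}},\qquad3\le i\le k+2,$$

between subspaces of $\ell^2$.

Translating $X$ by $x_0$ multiplies an orthonormal basis of $V_X|_{I_i}$ by $e^{i\omega x_0}$. Extend the basis vectors by zero and apply Parseval's identity. This shows that the mean of $\|G_{j,i}\|_{HS}^2$ over $x_0\in[0,2\pi]$ is at most $m\|\chi_{j+1}\|_2^2\le C2^jT$. Summing with weights $4^{-j}$, we find one translation and integers $n_j\le C4^jT$ such that

$$\frac1k\sum_i\|G_{j,i}\|_{HS}^2\le\frac{n_j}4\qquad\text{for all }j.$$

Theorem 2.4 and two applications of the arithmetic–geometric mean inequality give

$$\sigma_{n_j}(G_{j,k+2}\cdots G_{j,3})\le\prod_i\big(\|G_{j,i}\|_{HS}^2/n_j\big)^{1/2}\le2^{-k}\le1/R.\tag{9}$$

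*Approximation.* Let $P$ be as in the statement, and put $P_j=P*p*\psi_j\in V_X$. Then

$$\|P*p\|_{\ell^2(I_1)}\le N\|p\|_2,\qquad\|P_j\|_{\ell^2(I_3)}\le C2^{-8j}N\|p\|_2.$$

By (8), $P_j$ and $P_j*\chi_{j+1}^{*k}$ differ in $\ell^2(I_{k+3})$ by at most $C2^{-8j}B\|p\|_2$. By (9), the latter sequence lies within the same distance of a space of dimension less than $n_j$ that does not depend on $P$.

Convolve this space with $p$ and restrict it to $\Omega$ to obtain $V_j$. Then $P_j*p$ is uniformly within $C2^{-8j}B\|p\|_2^2\le C2^{-8j}$ of some $F_j\in V_j$. Finally, $\sum_\Omega|P_j*p|\le N\|\psi_j\|_1$ and $\sum_jP_j*p=P*\psi$. Both assertions follow. □

### 4.3 The Optimal Amplification Factor

We can now prove the main result.

**Theorem 4.7.** *There are absolute constants $C_0,C$ such that, for $N/B\ge C_0$ and $C_0B\log(N/B)\le m<N$,*

$$\frac1C\,\Lambda^*(m,B,N)\le\frac Nm\cdot\frac{\log(N/B)}{\sqrt{\log(N/B)}+\log(m/B)}\le C\,\Lambda^*(m,B,N).$$

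*For $B=1$ the same holds if the samples are replaced by any $m$ fixed linear functionals of $\mathbf c$.*

*Proof.* The first inequality is Theorem 3.2. For the second, consider a method with sampling set $X$ and factor $\Lambda$. A translation of $X$ only multiplies the coefficients by unimodular numbers, so we may assume the conclusion of Lemma 4.6.

Apply Theorem 4.5 to the span of the real and imaginary parts of each $V_j$, with $n=C4^jT$, $\delta=2^{-j-2}$ and $\tau=2^{-j-2}L$. Intersecting the resulting classes divides at least $N/4$ points into at most $\sqrt R$ classes. One of these has at least $B\sqrt R/4>B$ points, so it contains $\theta,\theta'$ with $|\theta-\theta'|\ge B$. For every $P\in V_X$ with $\sum_I|P|\le N$ we obtain

$$\begin{aligned}|P*\psi(\theta)-P*\psi(\theta')|&\le C+C\sum_{j\ge0}2^{-8j}\,2^{7j}(j+1)\,\frac{T(\sqrt L+\log T)}L\\&\le C\,\frac{T(\sqrt L+\log T)}L=:E.\end{aligned}$$

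Put $u_\omega=\psi(\theta-\omega)$ and $u'_\omega=\psi(\theta'-\omega)$. These vectors are supported on disjoint blocks, and $\|\mathbf u\|_\infty\ge1/B$. We have shown that $P\mapsto\sum_\omega(u_\omega-u'_\omega)P(\omega)$ has norm at most $E/N$ on $V_X|_I\subset\ell^1(I)$. By the Hahn–Banach theorem there is $\boldsymbol\eta\in\mathbb C^I$ with $\|\boldsymbol\eta\|_\infty\le E/N$ and

$$\sum_{\omega\in I}(u_\omega-\eta_\omega)e^{i\omega x}=\sum_{\omega\in I}u'_\omega e^{i\omega x}\qquad\forall x\in X.$$

As $\varepsilon_B(\mathbf u')=0$, the method returns $\mathbf u'$ on these samples. As $\varepsilon_B(\mathbf u-\boldsymbol\eta)\le E/N$, it follows that $\Lambda E/N\ge1/B-E/N$.

Moreover $\Lambda\ge1$. Indeed, since $m<N$, some $\mathbf c\ne\mathbf 0$ has vanishing samples, and the method must return $\mathbf 0$ on it. Thus $2\Lambda\ge N/(BE)$, which is the assertion.

For $B=1$ and arbitrary functionals, apply Theorem 4.5 directly to the real and imaginary parts of the rows of the measurement matrix, with $\Omega=I$, $n=2m$, $\delta=1/2$ and $\tau=L/2$. The same argument then applies with $\psi$ the unit mass at 0. □

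**Corollary 4.8.** *For sufficiently large $N/B$, the following hold for deterministic methods with fixed samples.*

1. *For $m=\Theta(BL^2/\log L)$, the optimal factor is $\Theta\big((N/B)L^{-3/2}\log L\big)$.*
2. *The least number of samples that allows the factor $N/(BL)$ is $\Theta(BL^{3/2})$.*

*Proof.* Apply Theorem 4.7, and use that $\Lambda^*$ is non-increasing in $m$. □

**Remark 1.** Algorithm 1 in [2] starts from the largest entry of a DFT of length $s\le2B$. Let all coefficients at multiples of $s$ equal $\varepsilon$, and add one coefficient $\frac\varepsilon2\lfloor N/s\rfloor$ at a frequency $\omega_0\not\equiv0\bmod s$. The frequency reconstructed by that algorithm does not depend on $\omega_0$, so for a suitable $\omega_0$ this coefficient is missed. The factor of that algorithm is therefore at least $\frac12\lfloor N/(2B)\rfloor$.

The proof of Theorem 3.2 also applies to complete grids with $s=2B$, $Q=10L$ and $k=2\lceil L/\log Q\rceil$. These use $\mathcal O(BL^2/\log L)$ samples, as in [2], and give the factor $\mathcal O(N/(BL))$. By Corollary 4.8, at this accuracy their number can be reduced by a factor of order $\sqrt L/\log L$, and no further.

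## 5 Conclusion

For large $N/B$ and $C_0B\log(N/B)\le m<N$, we have determined the optimal worst-case effect of the non-energetic coefficients on deterministic recovery from $m$ fixed samples. Chinese remainder sampling on complete or thinned grids attains it up to a constant, among all real sampling sets.

The results are asymptotic. We have not optimized the constants or tested the algorithm numerically. The lower bound does not cover adaptively chosen points, and it would be interesting to know whether they can remove the factor $\sqrt L$. The optimal dependence on the number of blocks, for functions with several support intervals, is also left open.
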